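# Piecewise Linear Group LASSO Paths: A Short Proof of the Yuan–Lin Criterion for Almost Every Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the theorem of Yuan and Lin that the group LASSO path is piecewise linear exactly when each block of each solution is a multiple of the corresponding least squares block. For designs of full column rank, we give a short proof that the path is piecewise linear if and only if its blocks take finitely many directions. The key step is one identity at the midpoint of two solutions. The "if" part of their theorem follows for every response, and the "only if" part follows whenever no factor drops out of the model, a condition that the original proof uses tacitly. We show by example that the unrestricted "only if" part is false. We also show that, for each design of full column rank, it can fail only on a null set of responses. The full equivalence therefore holds with probability one in the Gaussian regression model.

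**Key words:** Group LASSO, Karush–Kuhn–Tucker conditions, Piecewise linear solution path.

# 1 Introduction

A penalized regression method is especially convenient when its solution path is piecewise linear, since finitely many fits then determine all the others. The LASSO (Tibshirani, 1996) is the best known example. In this paper we study when the same is true of the group LASSO, which selects whole factors instead of single variables.

Consider the regression model with $J$ factors

$$Y=\sum_{j=1}^J X_j\beta_j+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I),\quad\sigma>0, \tag{1.1}$$

where $X_j$ has $p_j$ columns. We assume throughout that $X=(X_1,\ldots,X_J)$ has full column rank, so that the least squares estimate $\beta^{LS}$ is well defined. Given symmetric positive definite matrices $K_j$ and $\lambda\ge0$, the group LASSO estimate $\widehat\beta(\lambda)$ (Bakin, 1999; Yuan and Lin, 2004, 2006) minimizes

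$$\frac12\|Y-X\beta\|^2+\lambda\sum_{j=1}^J(\beta_j'K_j\beta_j)^{1/2}. \tag{1.2}$$

Piecewise linearity of the LASSO path was established by Osborne, Presnell and Turlach (2000) and Efron, Hastie, Johnstone and Tibshirani (2004). Mairal and Yu (2012, Lemma 2) give a short proof by convexity. Rosset and Zhu (2007) gave a differential condition for local linearity with general losses and penalties, and Mishkin and Pilanci (2022) studied continuity of the group LASSO path. The result that concerns us is Theorem 5.1 of Yuan and Lin (2004). It asserts that piecewise linearity of the group LASSO path is equivalent to the condition

$$\widehat\beta_j(\lambda)\ \text{ is a scalar multiple of }\ \beta_j^{LS}\quad\text{for all } j\text{ and all }\lambda\ge0. \tag{1.3}$$

The only earlier proof we know is theirs. It obtains the "if" part by quoting the result for the LASSO. For the "only if" part, it parametrizes a segment of the path, introduces a multiplier for each factor as a function of the parameter, and singles out two factors. One gives a quadratic formula for $\lambda^2$ and the other an affine formula for $\lambda$. Comparing the two forces equality in the Cauchy–Schwarz inequality, and an induction over segments follows.

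We keep two of their ingredients: the optimality conditions can be averaged along a segment, and the penalty does not increase with $\lambda$. We replace the rest by an observation about the midpoint of two solutions on a segment. All active blocks turn through the *same* angle, and a block that turns must *grow* with $\lambda$. They cannot all grow, so none of them turns.

The theorem also needs a correction, because it is false for some responses. The original induction cannot pass a point at which a factor drops out of the model, and such a factor can return in a new direction. We recover everything that the original argument establishes, and then close the gap for almost every $Y$.

Section 2 collects the elementary facts we use. The theorems are stated in Section 3, the counterexample is in Section 4, and Section 5 has closing remarks. The appendix contains the proofs of the theorems.

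# 2 Group LASSO

Replacing $\beta_j$ by $K_j^{1/2}\beta_j$ and $X_j$ by $X_jK_j^{-1/2}$ preserves piecewise linearity, condition (1.3) and the set of nonzero blocks. We never require $X_j'X_j=I$, so from now on we take $K_j=I_{p_j}$.

The *active set* of $\beta$ is $\{j:\beta_j\ne0\}$. The *direction* of $\beta$ is the vector $u$ with blocks $u_j=\beta_j/\|\beta_j\|$ for active $j$ and $u_j=0$ otherwise. By the Karush–Kuhn–Tucker conditions, that is, by asking that zero be a subgradient of (1.2), we have $\beta=\widehat\beta(\lambda)$ if and only if

$$X_j'(Y-X\beta)=\lambda u_j\ \text{ when }u_j\ne0,\qquad \|X_j'(Y-X\beta)\|\le\lambda\ \text{ when }u_j=0. \tag{2.1}$$

The minimizer is unique by strict convexity. It equals $\beta^{LS}$ at $\lambda=0$ and vanishes for $\lambda\ge\max_j\|X_j'Y\|$. It is continuous in $\lambda$: the path is bounded because $\|Y-X\widehat\beta(\lambda)\|\le\|Y\|$, and if $\lambda_i\to\lambda$, every limit point of $\widehat\beta(\lambda_i)$ minimizes (1.2) at $\lambda$.

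Finally, each of $\widehat\beta(\lambda)$ and $\widehat\beta(\tilde\lambda)$ does at least as well as the other at its own tuning parameter. Adding these two inequalities gives

$$\sum_j\|\widehat\beta_j(\tilde\lambda)\|\le\sum_j\|\widehat\beta_j(\lambda)\|\qquad\text{for }\lambda<\tilde\lambda. \tag{2.2}$$

# 3 Piecewise Linear Paths

Piecewise linearity can refer to the function $\widehat\beta(\cdot)$ or, as in the proof of Yuan and Lin, to the curve that it traces. We cover both meanings. A single point counts as an interval or a segment.

**Theorem 3.1** *Let $X$ have full column rank. For every $Y$, the following are equivalent.*

*(a) $[0,\infty)$ is a finite union of intervals on each of which $\widehat\beta(\cdot)$ is affine.*

*(b) The set $\{\widehat\beta(\lambda):\lambda\ge0\}$ is a finite union of line segments.*

*(c) The direction of $\widehat\beta(\lambda)$ takes only finitely many values.*

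We call the path *piecewise linear* when these conditions hold. Reading the path in the usual order of decreasing $\lambda$, we say that factor $j$ *drops out* at $\lambda_0\ge0$ if $\widehat\beta_j(\lambda_0)=0$ while $\widehat\beta_j(\lambda)\neq0$ throughout some interval $(\lambda_0,\lambda_1)$ with $\lambda_1>\lambda_0$.

**Theorem 3.2** *Let $X$ have full column rank.*

*(i) For every $Y$, condition (1.3) implies that the path is piecewise linear.*

*(ii) For every $Y$, if the path is piecewise linear, then each factor that never drops out satisfies (1.3).*

*(iii) For all $Y$ outside a Lebesgue null set, which depends only on the $X_j$ and $K_j$, the path is piecewise linear if and only if (1.3) holds. In particular, this equivalence holds with probability one under model (1.1).*

Parts (i) and (ii) are what the argument of Yuan and Lin establishes. Part (iii) is their statement apart from the null set. It allows factors to drop out, and it places no restriction on the group sizes or on ties along the path.

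# 4 Example

The null set cannot be removed, even if all blocks of $\beta^{LS}$ are required to be nonzero. Take four factors of sizes $2,1,1,1$, with $K_j=I_{p_j}$ and

$$X'X=\begin{pmatrix}1&0&0.6&0.6&-0.3\\0&1&0&0&-0.75\\0.6&0&1&0&0\\0.6&0&0&1&0\\-0.3&-0.75&0&0&1\end{pmatrix},\qquad Y=X\begin{pmatrix}0\\12\\34\\34\\16\end{pmatrix}.$$

The Schur complement of the lower right $3\times3$ block has diagonal entries $0.19$ and $0.4375$ and determinant $0.0325$. The matrix is therefore positive definite, and such an $X$ exists.

| $\lambda$ | $\widehat\beta(\lambda)$ | $X'\{Y-X\widehat\beta(\lambda)\}$ |
|---|---|---|
| 36 | (0, 0; 0; 0; 0) | (36, 0; 34; 34; 7) |
| 31 | (5, 0; 0; 0; 0) | (31, 0; 31; 31; 8.5) |
| 24 | (0, 0; 10; 10; 0) | (24, 0; 24; 24; 7) |
| 7 | (0, 0; 27; 27; 0) | (3.6, 0; 7; 7; 7) |
| 3 | (0, 0; 31; 31; 4) | (0, 3; 3; 3; 3) |
| 0 | (0, 12; 34; 34; 16) | (0, 0; 0; 0; 0) |

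Table 1: Change points of the path. Semicolons separate the factors.

The path is zero for $\lambda\ge36$ and interpolates Table 1 linearly elsewhere. Indeed, between consecutive rows the interpolant has a fixed direction $u$. The relations (2.1) with that $u$ hold at both rows, and hence between them.

The path is thus piecewise linear. Yet $\widehat\beta_1(31)=(5,0)'$ is orthogonal to $\beta_1^{LS}=(0,12)'$, so (1.3) fails. The segment $24\le\lambda\le31$ locates the gap in the original proof. Lemma A.1 of Yuan and Lin (2004) would make $\widehat\beta_1(31)$ a multiple of $\widehat\beta_1(24)=0$. The proof of that lemma takes the active set to be constant on the closed segment, which it is not here.

The example can also be put in their normalization, with centered data, $X_j'X_j=I_{p_j}$ and $K_j=p_jI_{p_j}$. Append to each of $X_2,X_3,X_4$ a unit column orthogonal to all other columns, choosing all eight columns in the centered subspace of $R^9$. By (2.1) the new coefficients are zero along the whole path. All factors now have size two, so using $K_j=2I_2$ only rescales $\lambda$.

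# 5 Discussion

For designs of full column rank, the exact condition for piecewise linearity is that the path have finitely many directions. This is automatic for the LASSO, where a direction is a sign pattern. On a piecewise linear path, a larger block can change direction only by passing through zero. The proof of Theorem 3.2(iii) shows that such a passage requires an exceptional response, which explains why the Yuan–Lin criterion is correct with probability one. We have not treated rank deficient designs, for which $\beta^{LS}$ is not unique and (1.3) would have to be reformulated.

# APPENDIX

*Proof of Theorem 3.1* Since the path is continuous and eventually zero, (a) implies (b).

For (c) $\Rightarrow$ (a) we use the convexity argument in Mairal and Yu (2012), with directions in place of signs. For fixed $u$, the pairs $(\lambda,\beta)$ such that $\lambda\ge0$, $\beta$ has direction $u$ and (2.1) holds form a convex set. A convex subset of the graph of $\widehat\beta(\cdot)$ is the graph of an affine function on an interval. So each direction is taken on an interval on which the path is affine, and (c) implies (a).

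The remaining implication rests on the following lemma.

**Lemma A.1** *Let $\beta=\widehat\beta(\lambda)$ and $\tilde\beta=\widehat\beta(\tilde\lambda)$ with $0<\lambda<\tilde\lambda$. If their midpoint lies on the path and the three points have the same active set, then $\beta$ and $\tilde\beta$ have the same direction.*

Assume (b). On a segment, each block vanishes either identically or at no more than one point. Remove these isolated zeros, the endpoints and $\beta^{LS}$ from each segment. What remains is a finite collection of open segments, each with a constant active set. By Lemma A.1 the direction is constant on each of them. Only finitely many points were removed, so (c) holds. ∎

*Proof of Lemma A.1* Let $u,\tilde u$ be the two directions, and let the midpoint be $\widehat\beta(\mu)$. The residual at the midpoint is the average of the other two residuals. Hence (2.1) gives, for every active $j$,

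$$\lambda u_j+\tilde\lambda\tilde u_j=2\mu\,\frac{\beta_j+\tilde\beta_j}{\|\beta_j+\tilde\beta_j\|}. \tag{A.1}$$

Taking squared lengths gives $\lambda^2+\tilde\lambda^2+2\lambda\tilde\lambda\,u_j'\tilde u_j=4\mu^2$, so $\rho=u_j'\tilde u_j$ is the same for all active $j$. Taking the inner product of (A.1) with $\tilde u_j-u_j$ gives

$$(1-\rho)(\tilde\lambda-\lambda)=2\mu(1-\rho)\,\frac{\|\tilde\beta_j\|-\|\beta_j\|}{\|\beta_j+\tilde\beta_j\|}.$$

If $u\ne\tilde u$, then $\rho<1$, and so $\|\tilde\beta_j\|>\|\beta_j\|$ for every active $j$. This contradicts (2.2). ∎

*Proof of Theorem 3.2* (i) Under (1.3) there are at most $3^J$ directions, so Theorem 3.1 applies.

(ii) Suppose that $\widehat\beta_j(\lambda)\neq0$. Then $\widehat\beta_j$ has no zero in $[0,\lambda]$, since factor $j$ would drop out at the largest one. Its direction is thus continuous on $[0,\lambda]$, and takes finitely many values by Theorem 3.1. It is therefore constant, and $\widehat\beta_j(\lambda)$ is a multiple of $\widehat\beta_j(0)=\beta_j^{LS}$.

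(iii) For almost every $Y$ all blocks of $\beta^{LS}$ are nonzero, and then factors with $p_j=1$ satisfy (1.3) trivially. By (i) and (ii), it suffices to show that a factor with $p_j\ge2$ can drop out of a piecewise linear path only for $Y$ in a null set. As in work on degrees of freedom (Tibshirani and Taylor, 2012), this set will be a finite union indexed by active sets and signs.

Let such a factor $j$ drop out at $\lambda_0$. By the proof of Theorem 3.1, each of the finitely many directions is taken on an interval. So the path has a constant direction $u$ on some $(\lambda_0,\lambda_1)$, with active set $\mathcal A\ni j$. Write $H=(X_{\mathcal A}'X_{\mathcal A})^{-1}$, with blocks $H_{kl}$, and $b=HX_{\mathcal A}'Y$. By (2.1) and continuity,

$$\widehat\beta_{\mathcal A}(\lambda)=b-\lambda Hu_{\mathcal A},\qquad\lambda_0\le\lambda<\lambda_1. \tag{A.2}$$

For each $\mathcal A$ the map $Y\mapsto b$ is linear and onto, so null sets of $b$ have null preimages. In particular we may assume that all $b_k\ne0$. Block $k$ of the right side of (A.2) lies on the line spanned by $u_k$ for an interval of $\lambda$, and hence also for $\lambda=0$. Therefore

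$$u_k=s_kb_k/\|b_k\|\quad\text{with } s_k=\pm1,\qquad k\in\mathcal A.$$

Since $\widehat\beta_j(\lambda_0)=0$, (A.2) gives $\widehat\beta_j(\lambda)=-(\lambda-\lambda_0)(Hu_{\mathcal A})_j$. Thus, for some $\kappa>0$,

$$H_{jj}u_j+m=-\kappa u_j,\qquad\text{where } m=\sum_{k\in\mathcal A\setminus\{j\}}s_kH_{jk}b_k/\|b_k\|. \tag{A.3}$$

This is the optimality condition of a trust region problem (Moré and Sorensen, 1983). Explicitly, the left side of (A.3) is the gradient at $u_j$ of the strictly convex function $v\mapsto\frac12v'H_{jj}v+m'v$, and $-\kappa u_j'(v-u_j)\ge0$ whenever $\|v\|\le1$. So $u_j$ is the unique minimizer $v(m)$ of this function on the unit ball. By uniqueness and compactness, $v(m)$ is continuous in $m$.

It follows that $b_j=s_j\|b_j\|\,v(m)$. For fixed $\mathcal A$, $j$ and signs, $m$ depends only on the blocks of $b$ other than $b_j$. Given those blocks, the last equation confines $b_j$ to a line in $R^{p_j}$. As $p_j\ge2$, Fubini's theorem shows that it defines a null set of $b$, and hence of $Y$. There are finitely many choices of $\mathcal A$, $j$ and signs, which proves the first claim. The second follows because $Y$ has a density under (1.1). ∎
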